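\documentclass[preprint,aps,amsmath]{revtex4}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cA}{{\mathcal A}}

\begin{document}

\title{Almost $1/t$ Convergence of the Wang-Landau Algorithm on Finite Systems without External Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou and Su argued that the Wang-Landau algorithm needs external information about the density of states to converge faster than the Monte Carlo rate $t^{-1/2}$. We prove that asymptotically it needs none. One computable sequence, used in place of the random numbers, gives the algorithm with $N$ bins and $\ln f=N/t$ an error of at most $t^{-1+o(1)}$. This holds for every finite system with irreducible reversible proposals, generated by finitely many comparisons, and an aperiodic flat-histogram chain. No fixed sequence can improve the exponent. The bound extends to other convergent stochastic approximations on finite state spaces, under Lipschitz and local stability conditions. Accuracy on Markov chains is not sufficient for this: a sequence can attain $t^{-1+o(1)}$ on every fixed ergodic chain of this kind and still make the Wang-Landau algorithm arbitrarily slow. Our constants depend on the system, and the construction is not a practical generator.
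\end{abstract}
\maketitle

\section{Introduction}

The Wang-Landau (WL) algorithm \cite{Wang01} estimates a density of states by penalizing, with a modification factor $f$, each energy that a random walker visits. At fixed $f$ its statistical error is of order $\sqrt{\ln f}$ \cite{Zhou05}. Reducing $\ln f$ in proportion to $1/t$ \cite{BP07,Liang07} gives an error of order $t^{-1/2}$, a rate for which there are now rigorous results, including a central limit theorem \cite{Fort15,Dai20}.

Zhou and Su \cite{ZhouSu} asked how fast the algorithm could possibly be. In a model with uncorrelated samples they optimized $f$ step by step and placed the error between $t^{-1/2}$ and $t^{-1}$. The faster rate belongs to a hypothetical deterministic algorithm that always visits the most underestimated bin, and so must know the answer. They concluded that any improvement on $t^{-1/2}$ takes deterministic moves, and that such moves take information about the density of states. They also pointed to an analogy with numerical integration. There, however, quasi-Monte Carlo points reach almost $1/t$ without any knowledge of the integrand. Could one list of numbers, written down before the system is chosen, do the same for the WL algorithm?

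For Markov chains, deterministic inputs go back to Chentsov \cite{Chentsov67}. Completely uniformly distributed inputs give consistent averages \cite{Owen05,CDO11}, and discrepancy bounds are known for inputs chosen to suit a given chain \cite{DRZ16}. Rates better than $t^{-1/2}$ have been obtained for dyadic transition probabilities \cite{Sobol74} and for strongly contracting updates \cite{Chen11}; see Ref.~\cite{Owen26} for a recent survey. Rotor walks \cite{HP10} and self-avoiding walks \cite{DA26} reach about $1/t$ on finite chains, but they consult the transition probabilities and keep counters for every state. Stochastic approximation with deterministic inputs has been studied when those inputs enter the update directly \cite{LP12,Bernstein19}. In the WL algorithm they pass through a walker whose transition rule they have themselves helped to determine.

The purpose of this paper is to answer the question for the actual algorithm, with correlated local moves. Let a finite set $\Omega$ be divided into $N\ge2$ nonempty bins, and let $i(x)$ be the bin of $x$. Each step reads $s$ numbers from $[0,1)$. The first $s-1$ select a proposal $y$ from the current state $x$, through comparisons $u<a$ with finitely many fixed thresholds $a$. We assume that the proposal kernel $Q$ obtained from independent uniform numbers is irreducible and reversible with respect to a positive measure $\nu$. The density of states is $g_i=\nu\{x:i(x)=i\}$. The proposal is accepted if the last number is smaller than $\bar g_{i(x)}/\bar g_{i(y)}$, where $\bar g$ is the current estimate. Then $\bar g$ is multiplied by $f_t$ in the bin of the resulting state $X_t$. For lattice models $\nu$ is the counting measure. For integration of a piecewise monotone function, the states are intervals and $\nu$ is their unknown length.

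The error is the vector $\theta_t$ with components $\ln(\bar g_i/g_i)$, shifted to have sum zero. We write $\gamma_t=\ln f_t$ and allow any schedule such that, for all large $t$,
\begin{equation}\label{schedule}
\gamma_t\ \text{is nonincreasing},\qquad t\gamma_t\ \text{is nondecreasing},\qquad N/t\le\gamma_t\le t^{-\beta},
\end{equation}
with some $\beta>0$. The $1/t$ rule of Ref.~\cite{BP07} is $\gamma_t=N/t$. Put
\[
\Delta(t)=\exp\left[2(\ln\ln t)^2\right]=t^{o(1)},\qquad \epsilon(t)=(\ln t)^{-2}.
\]

\begin{theorem}\label{main}
There is a computable sequence $u_1,u_2,\ldots$ in $[0,1)$ with the following property. Take any system as above whose Metropolis chain with $\bar g=g$ is aperiodic, any initial state, any positive initial estimate, and any schedule satisfying Eq.~(\ref{schedule}). If the WL algorithm reads its numbers from this sequence, then
\[
|\theta_t|=O\left(\Delta(t)^4\ln f_t\right).
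\]
In particular, $\ln f_t=N/t$ gives $|\theta_t|\le t^{-1+o(1)}$. The implied constant depends on the system, the initial data and the schedule.
\end{theorem}

Aperiodicity is automatic unless all the $g_i$ are equal, since otherwise some proposal can be rejected.

Two difficulties are already visible for single spin flips in the Ising model. First, walkers fed the same numbers need not merge: opposite configurations stay opposite forever. Hence the state is not a function of a few recent inputs. Second, the thresholds move, and they may coincide in the limit. On a periodic square lattice of even side we have $g(E)=g(-E)$, and a small error $\theta$ separates acceptance thresholds that ought to be equal. A fraction $O(|\theta|)$ of the steps then act on $\Omega$ in a way that no step of the limiting chain does. The drift that restores $\theta$ is itself only of order $|\theta|$, so we cannot afford even one unit of error for each such step.

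In Sec.~\ref{sec2} we construct a sequence that overcomes both difficulties. In Sec.~\ref{sec3} we deduce an upper bound for adaptive algorithms, prove Theorem~\ref{main}, and give two lower bounds. Section~\ref{sec4} discusses the meaning and the limits of the result.

\section{A universal sequence}\label{sec2}

\subsection{Machines with movable thresholds}

A \emph{table} consists of a finite set $\Omega$, integers $r,s\ge1$ and, for each \emph{pattern} $c\in\{0,1\}^{rs}$, a map $T_c:\Omega\to\Omega$ and a score $h_c:\Omega\to\{0,1\}$. A table together with thresholds $a\in[0,1]^r$ is a \emph{machine}. At step $n$ it reads $u_{s(n-1)+1},\ldots,u_{sn}$, forms the pattern $c$ of all comparisons $u<a_j$, scores $h_c(x)$, and moves from $x$ to $xT_c$. Maps act on the right. The rank of a map is the size of its image.

Let $q_a(T)$ be the probability that a step with independent uniform inputs applies the map $T$. Call a set $\cT$ of maps \emph{primitive} if, for some $n_0\ge1$, every state can be sent to every state by a product of exactly $n_0$ maps from $\cT$. Define
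\[
\cA(\cT,\delta)=\{a: q_a(T)\ge\delta\ \text{for all }T\in\cT\},\qquad
\eta(a)=1-\sum_{T\in\cT}q_a(T).
\]
For primitive $\cT$, $\delta>0$ and $a\in\cA(\cT,\delta)$, the chain with random inputs has a unique stationary law $\pi_a$. We write $\bar h(a)$ for its stationary mean score. By Doeblin's argument, $n$ steps contract total variation distances by a factor $Ce^{-cn}$, with constants depending only on $\cT$ and $\delta$. Consequently, changing the transition probabilities by $O(D)$ changes the stationary law by $O(D)$. In particular, $\pi_a$ and $\bar h(a)$ are Lipschitz on $\cA(\cT,\delta)$.

\begin{theorem}\label{sequence}
There is a computable sequence with the following property. For every table, primitive set $\cT$ and $\delta>0$, and all sufficiently large $t$,
\begin{equation}\label{key}
\bigl|\text{total score during }I-|I|\,\bar h(a)\bigr|\le\Delta(t)+\epsilon(t)\,\eta(a)\,|I|
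\end{equation}
simultaneously for all $a\in\cA(\cT,\delta)$, all intervals of steps $I\subset[t,2t]$, and all states at the beginning of $I$.
\end{theorem}

What matters for the WL algorithm is the uniformity in $a$ and the small factor $\epsilon$ in front of $\eta$.

The sequence is built in stages $k=2,3,\ldots$. At stage $k$, let $L$ be the largest factorial not exceeding $k$, and set
\[
\ell=Lk^3,\qquad m=\ell\,k^{\lceil\ln k\rceil},\qquad B=k^2\lceil\sqrt m\,\rceil,\qquad G=k\,4^k .
\]
A \emph{test} is a table with a primitive set $\cT$ and a marked state $x_0$. We enumerate the tests. Stage $k$ treats those among the first $k$ for which $s$ and $|\Omega|!$ divide $L$. Every test is treated from some stage on.

In the estimates below we fix a test and $\delta$, take $k$ large, and take $a\in\cA(\cT,\delta)$ on the grid $\{0,1/G,\ldots,1\}^r$. We drop $a$ from the notation. The letters $C,c$ denote positive constants depending only on the test and $\delta$, and $\Lambda$ denotes a bound of the form $k^C$. All three may change from line to line. A quantity is \emph{negligible} if it is $O(e^{-ck^3})$. It remains so after multiplication by $\Lambda$, $m$ or $2^k$.

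\subsection{Segments}

A random \emph{segment} $z$ is the list of $m$ numbers
\begin{equation}\label{segment}
\frac{j_n+\xi_{n\bmod\ell}}{k},\qquad n=1,\ldots,m.
\end{equation}
The leading digits $j_n$ are uniform on $\{0,\ldots,k-1\}$, the $\ell$ offsets $\xi$ are uniform on the multiples of $4^{-k}$ in $[0,1)$, and all are independent. A segment contains at most $k\ell$ different numbers, far fewer than its length. Thus rare steps are concentrated in a few segments, where they occur many times.

Write $xz$ for the state reached from $x$ by reading $z$, and $H(x,z)$ for the total score. Call $z$ \emph{wild} if $|H(x,z)-H(x_0,z)|>B$ for some $x$. Let $\rho$ be the least rank of a product of maps from $\cT$. Call $z$ \emph{regular} if all its steps apply maps from $\cT$ and their product has rank $\rho$.

\begin{lemma}\label{segments}
(i) For every $x$, the law of $xz$ is within negligible distance of $\pi$. If $y$ has law $\pi$ and is independent of $z$, then $\E H(y,z)-(m/s)\bar h$ is negligible.

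(ii) The probability that $z$ is wild is negligible.

(iii) The probability that $z$ is irregular is at most $\Lambda\eta$ plus a negligible term.
\end{lemma}

\begin{proof}
Given the offsets, the steps are independent, and the law of each pattern is within $O(1/k)$ of its law under uniform inputs. Each $T\in\cT$ therefore has conditional probability at least $\delta/2$. So, conditionally, any $n$ consecutive steps contract total variation by $Ce^{-cn}$.

(i) Any $\ell/s$ consecutive steps use each offset once. Without conditioning, they are independent steps with the correct law. If the state before them is an independent draw from $\pi$, then the state and pattern at the last of them have their stationary joint law. Since $\ell/s\ge k^3$, the contraction lets us replace the actual state by such a draw at negligible cost. This covers all steps from the $(\ell/s)$th on, for any initial state. The earlier steps are exactly stationary when the initial state has law $\pi$.

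(ii) Given the offsets, the contraction shows that the expected future score depends on the present state by at most $C$. The Doob martingale of $H(x,z)$ therefore has bounded increments, and the conditional means for $x$ and $x_0$ differ by at most $C$. Azuma's inequality bounds the probability by $Ce^{-cB^2/m}\le Ce^{-ck^4}$.

(iii) Each step reads one of $(\ell/s)k^s$ tuples, specified by a position in the period and $s$ leading digits. The expected number of these tuples that give a map outside $\cT$ is $(\ell/s)k^s\eta$. Next, fix a word in $\cT$ whose product has rank $\rho$. Given the offsets, it appears in each of $cm$ disjoint blocks of steps independently, with probability at least $c$. If it appears and all the maps are in $\cT$, then $z$ is regular.
\end{proof}

We shall control four functions $\phi(x,z)$, all bounded by $1$ in absolute value:
\begin{align*}
\phi_1&=H(x_0,z)/m, & \phi_2&={\bf 1}(z\text{ is wild}),\\
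\phi_3&={\bf 1}(z\text{ is irregular}), & \phi_4&=(1-\phi_2)\,[H(x,z)-H(x_0,z)]/B .
\end{align*}
Only $\phi_4$ depends on $x$, and
\begin{equation}\label{split}
|H-m\phi_1-B\phi_4|\le m\phi_2 .
\end{equation}
The sum of $\phi$ \emph{along} a word of segments is the sum of $\phi(x,z)$ over its segments $z$, where $x$ is the state in which $z$ is entered. Let $Y(x;z,z',z'')$ be this sum along the loop $(z'z''z)^L$, started from $x$. Define
\[
\bar\phi=\frac1{3L}\,\E\,Y(yz;z,z',z''),
\]
where $y$ has law $\pi$ and $y,z,z',z''$ are independent. Clearly $\bar\phi_j=\E\phi_j$ for $j\le3$. The next lemma shows that repeating the segments also causes little bias in $\phi_4$.

\begin{lemma}\label{mean}
Up to a negligible term, $|m\bar\phi_1+B\bar\phi_4-(m/s)\bar h|\le B\Lambda\eta$.
\end{lemma}

\begin{proof}
Let $\pi^\circ$ be the stationary law when each step is conditioned to apply a map from $\cT$. It is within $C\eta$ of $\pi$. In this proof, a product means a product of maps from $\cT$.

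We first show, by an argument of Friedman \cite{Friedman90}, that a product $M$ of rank $\rho$ carries $\pi^\circ$ to the uniform law on its image. Choose a product $M_0$ and a state $x_1$ that maximize $p=\pi^\circ\{y:yM_0=x_1\}$. By stationarity, $p$ is an average with positive weights of the numbers $\pi^\circ\{y:yTM_0=x_1\}$, $T\in\cT$. None exceeds $p$, so all equal $p$. By iteration the same holds with any product in place of $T$. Given $x$ in the image of $M$, choose a product $M'$ with $xM'M_0=x_1$. Since $\rho$ is minimal, $M'M_0$ is injective on the image of $M$. Hence $\{y:yM=x\}=\{y:yMM'M_0=x_1\}$ has measure $p$, whichever $x$ was chosen.

Now fix regular $z,z',z''$ and let $y$ have law $\pi^\circ$. In the loop started from $yz$, the state on entering a segment is the image of $y$ under a product of rank $\rho$. That product has the same image as the preceding segment alone, so the two carry $\pi^\circ$ to the same law. With $\psi(z,z')=\sum_y\pi^\circ(y)\phi_4(yz,z')$, the average of the loop sum over $y$ is therefore
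\[
L\,[\psi(z,z')+\psi(z',z'')+\psi(z'',z)].
\]
By Lemma~\ref{segments}(iii), $\bar\phi_4=\E\psi(z,z')+O(\Lambda\eta)$ up to a negligible term. By Lemma~\ref{segments}(i), $\E\psi(z,z')$ differs negligibly from $\E\phi_4(y,z')$ with $y$ of law $\pi$. Taking expectations in Eq.~(\ref{split}) and using Lemma~\ref{segments}(i) and (ii) finishes the proof.
\end{proof}

\subsection{A balanced tree of segments}

We remove the randomness with the rounding argument of Beck and Fiala \cite{BF81}.

\begin{lemma}\label{round}
Let $V_1,\ldots,V_n$ be random vectors with finitely many values and $\|V_i\|_1\le A$. One can choose a value $v_i$ of each so that $\|\sum_i(v_i-\E V_i)\|_\infty\le2A$.
\end{lemma}

\begin{proof}
Give each pair $(i,v)$ the weight $P(V_i=v)$. Call a pair free if its weight lies strictly between $0$ and $1$, and suppose there are $F>0$ free pairs. They involve at most $F/2$ indices $i$. Call a coordinate heavy if its absolute values, summed over the free pairs, exceed $2A$. Fewer than $F/2$ coordinates are heavy. We can thus move the free weights along a line, keeping fixed the total weight of each index and the weighted sum in each heavy coordinate, until another weight reaches $0$ or $1$. Repeat until no pair is free. Once a coordinate is not heavy, its weighted sum changes by at most $2A$ in total.
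\end{proof}

Take the binary tree of depth $k$. A vertex $v$ has depth $|v|$ and, if it is internal, children $v0$ and $v1$. Assign a segment $z_v$ to each vertex. Given a vertex $w$ and a state $x_w$, define in the subtree of $w$
\[
x_{v0}=x_vz_{v0},\qquad x_{v1}=x_vz_{v0}z_{v1},\qquad Y_v=Y(x_v;z_v,z_{v0},z_{v1}).
\]

\begin{lemma}\label{tree}
The segments can be chosen, independently of $a$ and $\delta$, so that for every treated test, each of the four functions $\phi$, and all $w$ and $x_w$,
\begin{equation}\label{subtree}
\Bigl|\sum_v(Y_v-3L\bar\phi)\Bigr|\le\Lambda .
\end{equation}
The sum is over the internal vertices of the subtree of $w$.
\end{lemma}

\begin{proof}
We first encode functions of the thresholds by dyadic boxes, as in Ref.~\cite{Beck81}. A function on the grid has a unique expansion $F(a)=\sum_{b\le a}\hat F(b)$, where the order is coordinatewise and $\hat F$ is the $r$-fold backward difference of $F$. Encode $F$ by the sums of $\hat F$ over all dyadic boxes of the grid. Each grid point lies in $O(k^r)$ boxes, so the code has $\ell^1$ norm $O(k^r)\|\hat F\|_1$. Each value $F(a)$ is a sum of $O(k^r)$ entries of the code.

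Suppose $F$ depends on $a$ only through comparisons with $n$ given grid numbers. Then $\hat F(b)=0$ unless each coordinate of $b$ is zero or the grid successor of one of those numbers. Hence $\|\hat F\|_1\le(2n+2)^r\max|F|$. Now $Y_v$ is defined for all grid values of $a$, is bounded by $3L$, and involves at most $2k+1$ segments with at most $k\ell$ different numbers each. Its code therefore has norm at most $\Lambda$, with an explicit bound depending only on $r$ and $k$. By convexity the same holds for its conditional expectations.

Choose any segment for the root, and proceed level by level. Let $\E_d$ denote the average over independent random segments at all depths greater than $d$, with the others held fixed. Suppose the segments down to depth $d$ have been chosen. For a vertex $v'$ of depth $d$ in the subtree of $w$, let $F_{v'}$ be the sum of $\E_{d+1}Y_v$ over the internal vertices $v$ that lie zero, one or two generations below $v'$. Among the segments of depth $d+1$, it depends only on the pair $(z_{v'0},z_{v'1})$.

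Form one vector for $v'$ by concatenating the codes of $F_{v'}$ over all treated tests and all $\phi$, $w$ and $x_w$. Use zeros when $v'$ is not in the subtree of $w$; this leaves at most $k+1$ vertices $w$. Divide the entries of each test by a bound $\Lambda$ on their total norm. The whole vector then has norm at most $k$. Lemma~\ref{round} selects all the pairs at this level so that, for $|w|\le d$ and every grid value of $a$,
\begin{equation}\label{level}
\Bigl|\sum_{v:\ d\le|v|\le d+2}(\E_{d+1}Y_v-\E_dY_v)\Bigr|\le\Lambda ,
\end{equation}
where $v$ again runs over internal vertices of the subtree of $w$.

Add Eq.~(\ref{level}) over $|w|\le d<k$. For $|v|\ge|w|+2$ the terms telescope to $Y_v-\E_{|v|-2}Y_v$. The at most three other vertices contribute $O(L)$.

Finally, let $|v|\ge|w|+2$, let $v'$ be the parent of $v$, and write $x_v=y_vz_v$. Here $y_v$ is $x_{v'}$ for a left child and $x_{v'}z_{v'0}$ for a right child. Under $\E_{|v|-2}$, the state $y_v$ is independent of $z_v,z_{v0},z_{v1}$. It results from applying a random segment, $z_{v'}$ or $z_{v'0}$ respectively, to a state independent of that segment. By Lemma~\ref{segments}(i), its law is within negligible distance of $\pi$. Thus $\E_{|v|-2}Y_v-3L\bar\phi$ is negligible, and Eq.~(\ref{subtree}) follows.
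\end{proof}

\subsection{Joining the loops}

\begin{proof}[Proof of Theorem~\ref{sequence}]
We join the loops at their shared segments, much as cycles are joined to form de Bruijn sequences \cite{Fred82}. For a leaf let $W_v=z_v$, and for an internal vertex let
\[
W_v=z_v\,W_{v0}\,W_{v1}\,z_v\,(z_{v0}z_{v1}z_v)^{L-1}.
\]
Stage $k$ is the word of the root. We precede it by fewer than $L$ zeros, so that the number of earlier terms is divisible by $L$. The steps of every treated test are then aligned with the segments. Concatenating the stages gives the sequence. It is computable because each stage requires only finitely many operations on rational numbers.

If all segments of $W_v$ are regular, then $W_v$ acts on $\Omega$ exactly as $z_v$ does. Indeed, by induction it acts as $z_v(z_{v0}z_{v1}z_v)^L$. By minimality of $\rho$, the map $z_{v0}z_{v1}z_v$ permutes the image of $z_v$, and the $L$th power of this permutation is the identity.

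By a second induction, if all segments of $W_w$ are regular, the sum of $\phi$ along $W_w$ from any state $y$ is
\[
\phi(y,z_w)+\sum_vY_v,\qquad\text{with }x_w=yz_w .
\]
For $\phi_1,\phi_2,\phi_3$ this holds without regularity, since they ignore the state. The word $W_w$ has $1+3Ln_w$ segments, where $n_w$ is the number of terms in the sum.

An initial or final part of $W_v$ consists of at most one child word, at most $3L$ single segments, and an initial or final part of a child word. So any run $J$ of consecutive segments in the stage splits into $O(Lk)$ words $W_w$ and single segments. Lemma~\ref{tree} gives, from any initial state,
\begin{equation}\label{run}
\Bigl|\sum_J\phi-|J|\bar\phi\Bigr|\le\Lambda .
\end{equation}
This always holds for $\phi_1,\phi_2,\phi_3$. It holds for $\phi_4$ when all segments of $J$ are regular.

By Eq.~(\ref{run}) and Lemma~\ref{segments}, any run $J$ contains at most $\Lambda$ wild segments and at most $\Lambda(1+\eta|J|)$ irregular ones. Cutting it at the irregular ones gives
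\[
\Bigl|\sum_J\phi_4-|J|\bar\phi_4\Bigr|\le\Lambda(1+\eta|J|).
\]
Equation~(\ref{split}) and Lemma~\ref{mean} now yield
\[
\Bigl|\sum_JH-|J|(m/s)\bar h\Bigr|\le\Lambda\left(m+\eta|J|\sqrt m\right).
\]
An interval $I$ of steps within the stage consists of a run with $|J|\le s|I|/m$ and at most two incomplete segments. Its error is therefore at most
\begin{equation}\label{stage}
\Lambda\left(m+\eta|I|/\sqrt m\right).
\end{equation}

For thresholds off the grid, round each one up to the grid. No comparison in the stage changes. The rounded thresholds lie in $\cA(\cT,\delta/2)$, and $\eta$ and $\bar h$ change by $O(1/G)$. The stage has $2^{k+o(k)}=o(G)$ terms, so Eq.~(\ref{stage}) remains valid.

The steps in $[t,2t]$ meet $O(\ln t)$ stages, all with $k=(1+o(1))\log_2t$. For these stages $m=\exp[(1+o(1))(\ln\ln t)^2]$, while $\Lambda$ and the padding are bounded by powers of $\ln t$. Summing Eq.~(\ref{stage}) over them proves Eq.~(\ref{key}).
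\end{proof}

\section{Asymptotic behavior with the universal sequence}\label{sec3}

For a table with one state we have $\eta=0$. Theorem~\ref{sequence} then says that each set of patterns occurs in $I$ the expected number of times, up to an error $\Delta(t)$, uniformly in the thresholds. In particular, call a step \emph{$D$-close} to $a$ if one of its numbers lies in some interval $[a_j-D,a_j+D)$. Using the endpoints, restricted to $[0,1]$, as thresholds, we get for large $t$ and all $a$, $D$ and $I\subset[t,2t]$
\begin{equation}\label{close}
\#\{\text{steps in $I$ that are $D$-close to $a$}\}\le2rsD|I|+\Delta(t).
\end{equation}
At any other step, moving the thresholds by at most $D$ leaves the pattern unchanged.

\subsection{Upper bound}

Consider a table and a parameter $\theta$ in a Euclidean space. Step $t$ uses thresholds $a(\theta_{t-1})$ and is followed by the update
\begin{equation}\label{SA}
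\theta_t=\theta_{t-1}+\gamma_tV(\theta_{t-1},X_t).
\end{equation}
The \emph{frozen} machine at $\theta$ uses $a(\theta)$ at every step.

\begin{theorem}\label{adaptive}
Suppose that $a(\cdot)$ and $V(\cdot,x)$ are Lipschitz near $0$, and that the frozen chain at $0$ is irreducible and aperiodic. Suppose that the mean field $\bar V(\theta)=\sum_x\pi_{a(\theta)}(x)V(\theta,x)$ satisfies
\[
\bar V(0)=0,\qquad \langle\theta,\bar V(\theta)\rangle\le-\lambda|\theta|^2+O(|\theta|^3),
\]
with $\lambda>0$, and that Eq.~(\ref{schedule}) holds with $1/\lambda$ in place of $N$. Drive Eq.~(\ref{SA}) with the sequence of Theorem~\ref{sequence}. If $\theta_t\to0$, then $|\theta_t|=O(\gamma_t\Delta(t)^4)$.
\end{theorem}

\begin{proof}
Let $\cT$ be the set of maps with positive probability at $a(0)$. It is primitive. For $\theta$ near $0$ we have $a(\theta)\in\cA(\cT,\delta)$ with a fixed $\delta>0$, and both $\eta(a(\theta))$ and $|\bar V(\theta)|$ are at most $C|\theta|$. Apply Theorem~\ref{sequence} to the scores that count visits to each state. Every frozen trajectory on an interval $I\subset[t,2t]$ satisfies
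\begin{equation}\label{frozen}
\Bigl|\sum_{n\in I}[V(\theta,X_n)-\bar V(\theta)]\Bigr|\le C(\Delta+\epsilon|\theta||I|),
\end{equation}
where $\Delta=\Delta(t)$ and $\epsilon=\epsilon(t)$.

Take a large $t$, put $\theta=\theta_t$ and $\gamma=\gamma_{t+1}$, and consider the block of the next $b=\lfloor\epsilon/(\gamma\Delta)\rfloor$ steps. The conditions on the schedule give $1\le b\le t$, and $\gamma/2\le\gamma_n\le\gamma$ within the block. So the sum $\Gamma$ of the $\gamma_n$ over the block lies between $\epsilon/(4\Delta)$ and $\epsilon/\Delta$. Define, for the actual run,
\[
D=\max_{j\le b}|\theta_{t+j}-\theta|,\qquad
R=\max_{j\le b}\Bigl|\sum_{n=t+1}^{t+j}[V(\theta_{n-1},X_n)-\bar V(\theta)]\Bigr| .
\]
By Eq.~(\ref{close}), the actual and frozen patterns differ at no more than $CDb+\Delta$ steps. Between those steps the walker follows a frozen trajectory, so Eq.~(\ref{frozen}) applies to each stretch. Replacing $\theta_{n-1}$ by $\theta$ in $V$ costs $CD$ per step. Hence
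\[
R\le C(\Delta^2+\Delta Db+\epsilon b|\theta|).
\]
Since the gains are nonincreasing, summation by parts gives
\[
D\le C\gamma b|\theta|+\gamma R,\qquad |\theta_{t+b}-\theta-\Gamma\bar V(\theta)|\le\gamma R .
\]
Because $\Delta\gamma b\le\epsilon$, the first of these implies $\Delta Db\le C\epsilon b|\theta|+\epsilon R$. For large $t$ the term $\epsilon R$ can be absorbed, leaving $R\le C(\Delta^2+\epsilon b|\theta|)$. We conclude that
\begin{equation}\label{block}
D\le C(\Gamma|\theta|+\gamma\Delta^2),\qquad
|\theta_{t+b}-\theta-\Gamma\bar V(\theta)|\le C(\gamma\Delta^2+\epsilon\Gamma|\theta|).
\end{equation}

If $|\theta|<\gamma\Delta^4$, then $|\theta_{t+b}|\le2\gamma\Delta^4\le4\gamma_{t+b}\Delta^4$. If $|\theta|\ge\gamma\Delta^4$, then $\gamma\Delta^2\le4\epsilon\Gamma|\theta|$, since $\Delta\ge\epsilon^{-2}$. In this case Eq.~(\ref{block}) and the assumption on $\bar V$ give
\begin{equation}\label{contract}
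|\theta_{t+b}|\le|\theta|\exp\left[-\lambda\Gamma\,(1-C|\theta|-C\epsilon)\right].
\end{equation}
Note that $\lambda\Gamma$ is at least the sum of $1/n$ over the block.

Divide time into consecutive blocks, starting so late that the factor in parentheses in Eq.~(\ref{contract}) always exceeds $1/2$. For an endpoint $t$, let $t'\le t$ be the end of the last block of the first kind, or the starting time if there is none. Then $|\theta_{t'}|\le C\gamma_{t'}\Delta(t)^4$, and Eq.~(\ref{contract}) applies from $t'$ to $t$. As a first consequence,
\[
|\theta_t|\le C\gamma_{t'}\Delta(t)^4(t'/t)^{1/2}\le C\,t^{-\min(\beta,1/2)}\Delta(t)^4 .
\]
Thus $|\theta|\le C\epsilon$ at every endpoint. Since $\sum_n\epsilon(n)/n<\infty$, a second use of Eq.~(\ref{contract}) gives
\[
|\theta_t|\le C\gamma_{t'}\Delta(t)^4\,t'/t\le C\gamma_t\Delta(t)^4 .
\]
The bound on $D$ in Eq.~(\ref{block}) extends this to all times.
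\end{proof}

\subsection{Convergence of the WL algorithm}

\begin{proof}[Proof of Theorem~\ref{main}]
The WL algorithm has the form of Eq.~(\ref{SA}), on the space of vectors with sum zero, with $V_i(x)={\bf 1}(i(x)=i)-1/N$. Its thresholds are those of the proposal and the numbers $\min\{1,(g_i/g_j)e^{\theta_i-\theta_j}\}$. They are globally Lipschitz in $\theta$. The frozen chain gives bin $i$ stationary probability $p_i\propto e^{-\theta_i}$, so $\bar V(0)=0$ and
\[
\langle\theta,\bar V(\theta)\rangle=\sum_i\theta_ip_i=-|\theta|^2/N+O(|\theta|^3).
\]
By Theorem~\ref{adaptive} with $\lambda=1/N$, it remains to prove that $\theta_t\to0$.

We use the convergence measure of Refs.~\cite{Zhou05,ZhouSu}, rescaled and with the sign of $\theta$ reversed:
\[
\Phi(\theta)=\ln\Bigl(\frac1N\sum_ie^{\theta_i}\Bigr),\qquad
\omega_i=\frac{e^{\theta_i}}{\sum_je^{\theta_j}} .
\]
We have $\Phi\ge0$, and $\Phi\to0$ only if $\theta\to0$. A step with gain $\gamma\le1$ that ends in bin $i$ changes $\Phi$ by
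\begin{equation}\label{dPhi}
\ln[1+\omega_i(e^\gamma-1)]-\gamma/N\le\gamma(\omega_i-1/N)+\gamma^2 .
\end{equation}

Fix $\sigma>0$. For the frozen machine with independent uniform inputs, let $A_n(x)$ be the average of $\omega_{i(X)}$ over $n$ steps from $x$. We claim that, for some $n$ and $c>0$,
\begin{equation}\label{drift}
\E A_n(x)\le1/N-2c\qquad\text{for all $x$ and all $\theta$ with }\Phi(\theta)\ge\sigma .
\end{equation}
Otherwise, for each $n$ there are $x$ and such a $\theta$ with $\E A_n(x)>1/N-1/n$. Along a subsequence, the vectors $\omega$, the transition matrices and the expected occupation frequencies converge, to limits $\omega$, $P$ and $\mu$. Then $\mu P=\mu$ and $\sum_x\mu(x)\omega_{i(x)}\ge1/N$.

If all $\omega_i$ are positive, $P$ is an irreducible frozen chain with $\theta\ne0$. The sum is then $N/\sum_i\omega_i^{-1}<1/N$, a contradiction. If some $\omega_i$ vanishes, let $U=\{x:\omega_{i(x)}>0\}$. Under $P$ no move enters $U$ from outside, while every proposal made from $U$ has positive acceptance probability. Since $Q$ is irreducible, $U$ is transient. The sum is then zero, again a contradiction. This proves Eq.~(\ref{drift}).

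Apply Azuma's inequality to successive groups of $n$ steps, and take a union bound over $x$. For a sufficiently large multiple $n'$ of $n$, with all initial states fed the same inputs, we obtain
\begin{equation}\label{window}
\E\max_xA_{n'}(x)\le1/N-c\qquad\text{whenever }\Phi(\theta)\ge\sigma .
\end{equation}

Return to the deterministic run. Consider a block of $b=\lfloor\epsilon(t)/\gamma\rfloor$ steps after time $t$, where $\gamma=\gamma_{t+1}$, and suppose $\Phi(\theta_t)\ge\sigma$. Here $\Delta(t)=o(b)$ and $b=o(t)$, so all gains in the block are $(1+o(1))\gamma$. Divide time into consecutive windows of $n'$ steps, and regard each window as one step of a one-state machine that reads $sn'$ numbers. By Theorem~\ref{sequence}, each window pattern for the thresholds $a(\theta_t)$ occurs in the block with its correct frequency, up to $o(1)$. The average of $\max_xA_{n'}(x)$ over these windows is therefore at most $1/N-c+o(1)$, by Eq.~(\ref{window}).

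During the block, $\theta$, $\omega$ and the thresholds move by $O(\epsilon)$. By Eq.~(\ref{close}), the walker follows a frozen trajectory in all but a fraction $o(1)$ of the windows. Equation~(\ref{dPhi}) now shows that $\Phi$ decreases over the block by at least $(c-o(1))\gamma b$. All these estimates are uniform in $\theta_t$.

Within any such block, whatever its initial value, $\Phi$ varies by $o(1)$. The sum of $\gamma b$ over consecutive blocks diverges. Hence $\limsup\Phi(\theta_t)\le\sigma$. As $\sigma$ is arbitrary, $\theta_t\to0$.
\end{proof}

\subsection{Lower bounds}

Each step moves $\theta$ by $\gamma_t\sqrt{1-1/N}$, so one of $|\theta_{t-1}|$ and $|\theta_t|$ exceeds $\gamma_t/3$. For each schedule, Theorem~\ref{main} is therefore sharp up to the factor $t^{o(1)}$. The next statement shows that no other rule for $f$ can pass the limit $1/t$. Consider two states, each a bin, with state $1$ proposed when $u_{2t-1}<a$ and state $2$ otherwise. Thus $s=2$ and $g=(a,1-a)$.

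\begin{proposition}
Fix any input sequence and initial data, and any rule for $f$ that depends on $a$ only through the history of the run. For almost every $a\in(0,1)$, $t|\theta_t|$ does not tend to zero.
\end{proposition}

\begin{proof}
As $a$ varies, the list of the first $t$ proposals takes at most $t+1$ values. So does $\hat a_t=\bar g_1/(\bar g_1+\bar g_2)$. For $\kappa>0$, the set of $a$ with $t|\hat a_t-a|\le\kappa$ thus has measure at most $4\kappa$. The set where this holds for all large $t$ obeys the same bound. Since $|\hat a_t-a|\le|\theta_t|$ and $\kappa$ is arbitrary, the claim follows.
\end{proof}

One might expect that a sequence which is accurate for all fixed Markov chains is automatically accurate for the WL algorithm, whose transition rule settles down. In fact no rate follows.

\begin{proposition}\label{slow}
Let $\delta_n\in(0,1/2)$ decrease to zero, however slowly. There is a sequence for which the average score of every fixed machine with an irreducible aperiodic chain has error at most $t^{-1+o(1)}$, and yet the following holds. For the two-state system with $a=1/2$ and $\gamma_t=2/t$, and all but countably many initial values of $\bar g_1/\bar g_2$, we have $|\ln(\bar g_1/\bar g_2)|>\delta_{2t}$ just before step $t$ for infinitely many $t$.
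\end{proposition}

\begin{proof}
Take $u'_n=\min(u_n,1-\delta_n)$, with $u$ from Theorem~\ref{sequence}. A fixed machine eventually reads the same patterns from $u'$ as from $u$. Equation~(\ref{key}) with $\eta=0$, summed over dyadic intervals, gives the first claim.

If $|\ln(\bar g_1/\bar g_2)|\le\delta_{2t}$ before step $t$, the proposal is accepted, because $u'_{2t}\le1-\delta_{2t}<e^{-\delta_{2t}}$. Suppose this happens for all large $t$. Then $\ln(\bar g_1/\bar g_2)$ tends to zero, so its initial value is minus the sum of its increments $\pm\gamma_t$. Apart from finitely many, their signs are dictated by the numbers $u'_{2t-1}$ alone. Only countably many initial values can arise in this way.
\end{proof}

\section{Conclusions and Discussions}\label{sec4}

On the finite systems of Theorem~\ref{main}, changing only the source of the random numbers turns the error $\sqrt{\ln f}$ into $t^{o(1)}\ln f$. With the $1/t$ schedule, the squared distance of the bin probabilities from the uniform distribution is at most $t^{-2+o(1)}$. This is the exponent that Zhou and Su obtained from an algorithm with access to the exact density of states. Their limit $1/t$ is therefore the right one for fixed inputs, and deterministic inputs approach it without information about the system at hand.

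The result is asymptotic, and some dependence on the system is unavoidable. With independent uniform proposals on $4t$ configurations, most configurations are still unseen after $t$ steps, and they could be assigned to any bin without changing the run. Moreover, our sequence attends to a given table only from a very late stage, and it is expensive to compute. We claim no saving for large lattice models at accessible run lengths. Whether a fast generator has the property of Theorem~\ref{sequence}, and how early the gain can begin for a structured family of models, are questions that we leave open.

Theorem~\ref{adaptive} uses nothing specific to flat histograms and applies to other non-Markovian algorithms that meet its conditions. Proposition~\ref{slow} shows that inputs for such algorithms cannot be judged by their performance on fixed chains alone. The inputs must also resolve the small displacements of the thresholds through which the algorithm corrects itself.

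\end{document}
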